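# The Price of Convergence in Performance Bounded Multiagent Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A learning agent should settle on an equilibrium among agents like itself, and should not lose much against agents of any other kind. Many Multiagent Learning (MAL) algorithms pursue both aims by adjusting a policy in small steps in response to recent play. We determine exactly how much such a learner can guarantee if it must converge in every game: one half of the payoff of the best fixed policy. For every game with positive payoffs, we give an algorithm that (i) converges to a best response against stationary opponents, (ii) converges to a Nash equilibrium in self-play from every starting point, and (iii) earns half of the best fixed policy's payoff, less a constant, at all times and against all opponents. For every fraction above one half, we give a game in which all such learners that guarantee this fraction stay bounded away from equilibrium forever, even if they know the whole game. We also give a six-agent game in which no choice of learning rates makes gradient ascent converge from every starting point.

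## Introduction

Whoever delegates decisions to a learning agent would like assurances about where it will end up and about what it will earn on the way. Banerjee & Peng (2004) set out to obtain both from one simple rule. Their algorithm, ReDVaLeR, follows the replicator dynamics after multiplying the payoff of each action by a learning rate $1\pm\sigma$. Against arbitrary opponents it earns the fraction $(1-\sigma)/(1+\sigma)$ of the best fixed policy's payoff, less a constant. Their proof of convergence in self-play, however, needs $\sigma=1$, and there the fraction is zero. They suggest that this requirement might be relaxed, and report convergence in Shapley's game only for $\sigma\ge 1/3$.

Behind this conflict is a question about a whole style of algorithm. *How much can a learner that adjusts its policy in response to recent play guarantee, if it must also converge in every game?*

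We show that the answer is exactly one half. With two actions, a fair coin already earns one half. So in the worst case, convergence costs such a learner every guarantee beyond that of coin tossing. The obstacle is not a lack of information, since our impossibility result lets the learners be designed jointly for the game at hand. The matching algorithm shows that the price never exceeds one half, however many agents and actions there are.

The next two sections give definitions and related work. We then state the main result, present and analyze the algorithm, prove that it cannot be improved, and close with a summary.

## Multiagent Reinforcement Learning

We consider a matrix game played repeatedly by $n\ge2$ agents. Agent $i$ has a finite set $A_i$ of at least two actions and a simplex of policies $\Delta_i$. Payoffs are scaled to lie in $[0,1]$. The game is *positive* if its least payoff $r$ is greater than zero.

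We write $v_i(\pi_{-i})$ for the vector of expected payoffs of agent $i$'s actions, so that $V_i(\pi_i,\pi_{-i})=\langle\pi_i,v_i(\pi_{-i})\rangle$. The norm $|\cdot|$ is Euclidean, and $\|\pi\|=\max_i|\pi_i|$ for profiles.

**Definition 1** *The* Nash gap *of a profile $\pi$ is $\max_i\max_{j\in A_i}[V_i(j,\pi_{-i})-V_i(\pi_i,\pi_{-i})]$. A* Nash equilibrium *(NE) is a profile whose gap is zero.*

**Definition 2** *A* short-memory learner *has a recall $k\ge1$, a step size $\eta$ and a precision $\delta$, with $2k\eta\le\delta$. In round $t$ it plays $\pi_i^t$ and observes $o^t=(\hat\pi_i^t,\pi_{-i}^t)$. Here the* reading *$\hat\pi_i^t\in\Delta_i$ is within $\delta$ of $\pi_i^t$ in each coordinate. The learner selects a map $g^t$ as a fixed function of its last $k$ observations (or all of them, if there are fewer), and sets*

$$\pi_i^{t+1}=\pi_i^t+g^t(\pi_i^t).$$

*Every selectable map $g$ is 1-Lipschitz, has coordinates bounded by $\eta$ in absolute value, and satisfies $x+g(x)\in\Delta_i$ for all $x\in\Delta_i$.*

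The selection may be discontinuous. It may depend on the agent's identity, on everyone's payoffs, and on any equilibrium computed in advance. For small step sizes the definition covers projected gradient ascent, its variable-rate versions, and ReDVaLeR. The last has $k=2$, because it checks whether the opponents have moved.

A step that is Lipschitz in the learner's own policy needs no reading, since that dependence can go into $g$. Readings matter for discontinuous tests, such as deciding whether one is winning. They are inexact because a learner with exact readings could keep its entire history in the digits of its policy.

**Definition 3** *A learner is* rational *if, with exact readings, it converges to a best response against stationary opponents. A profile of learners is* convergent *if, with exact readings, its self-play converges to an NE. A learner is $\alpha$-*competitive *if, for every sequence of opponents' policies and readings,*

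$$\sum_{t<T}V_i(\pi_i^t,\pi_{-i}^t)\ \ge\ \alpha\max_{\pi_i}\sum_{t<T}V_i(\pi_i,\pi_{-i}^t)-o(T).$$

Initial policies are uniform unless stated otherwise. The case $\alpha=1$ is the no-regret property. ReDVaLeR's bound, derived for vanishing step size, has $\alpha=(1-\sigma)/(1+\sigma)$. It holds however the rates are selected from $[1-\sigma,1+\sigma]$, so reading errors do not affect it.

## Related Work

Rationality and convergence were proposed as criteria by Bowling & Veloso (2002). Their "Win or Learn Fast" (WoLF) principle repairs the cycling of gradient ascent (Singh, Kearns, & Mansour 2000) in $2\times2$ games. ReDVaLeR and WPL (Abdallah & Lesser 2008) develop the idea of varying the learning rate.

Other algorithms keep additional state and fall outside Definition 2. AWESOME (Conitzer & Sandholm 2003) is rational and convergent by means of tests over growing epochs. GIGA-WoLF (Bowling 2005) keeps a second policy, and $\mathrm{RV}_{\sigma(t)}$ (Banerjee & Peng 2006) keeps a clock. Both have no regret, with convergence established in restricted classes of games. Toonsi & Shamma (2025) stabilize regular completely mixed equilibria locally by adding auxiliary states.

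The known negative results rest on other restrictions. Hart & Mas-Colell (2003; 2006) treat learners who do not know each other's payoffs. Flokas *et al.* (2020) treat follow-the-regularized-leader dynamics. Milionis *et al.* (2023) treat continuous dynamics whose recurrent behavior must coincide with the equilibrium set.

Closest to our impossibility results are three examples for dynamics that always move in a payoff-improving direction. One is the family of games of Hofbauer and Swinkels (see Hofbauer & Sigmund 1998). Another is a bimatrix game whose unique equilibrium is unstable (see Govindan, Laraki, & Pahl 2023). The third is the "hypnodisk" population game of Hofbauer & Sandholm (2011), whose nonlinear payoffs force cycling. We too use teams of agents to produce nonlinear payoffs. But our team members are separate learners, who may move at unrelated speeds and may move against their interests.

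Several of our tools are borrowed. The gradient estimate is Zinkevich's (2003), used through a storage function as in (Cheung & Piliouras 2021). Following equilibria along a homotopy goes back at least to Harsanyi (1975), and steering through a ranked list of regions is the patchy feedback of Ancona & Bressan (1999). Mixing two actions evenly at the cost of a factor of two is familiar from approximate equilibria (Daskalakis, Mehta, & Papadimitriou 2009). The way our teams wait for each other imitates asynchronous circuits (Muller & Bartky 1959).

## Performance Bounded Multiagent Learning

Our main result identifies the performance bounds that are compatible with convergence.

**Main Theorem**

**(a)** *In every positive game, for all sufficiently small $\delta$ and all $\eta\le\delta/4$, there are short-memory learners with $k=2$ that are rational, convergent and $\frac12$-competitive. All three properties hold from all initial policies, and the $o(T)$ term is a constant.*

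**(b)** *For every $\alpha\in(\frac12,1]$ there is a positive game, with two actions per agent, with the following property. If all agents are $\alpha$-competitive short-memory learners with $\delta\le(2\alpha-1)/36$, then the Nash gap in self-play is at least $(2\alpha-1)/144$ in every round.*

Part (a) consists of Theorems 1–3, and part (b) is Theorem 4. In both parts the agents observe each other's policies, as with ReDVaLeR, and may know the game in advance. That knowledge strengthens (b), but it is a real assumption in (a). The constants in (a) depend on the game, and we make no claim of efficiency.

One half is also the value of $(1-\sigma)/(1+\sigma)$ at $\sigma=1/3$. We do not claim that this explains the experiment on Shapley's game. Indeed, Corollary 2 shows that ReDVaLeR itself fails for every $\sigma<1$.

## The GraTiA Algorithm

We call the algorithm GraTiA (*Gradient ascent with Tied Actions*). Each agent plays its first two actions with nearly equal probability, which costs at most half of its payoff. The small imbalance between them can then record a budget. When every budget is full, the agents spend them on moving to an equilibrium of the game with tied actions. From there they untie the actions, along a route on which nobody is doing badly.

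Fix $\varepsilon\in(0,1)$, let $\beta=\varepsilon/\max_i|A_i|$, and let $e=(1,-1,0,\dots,0)$. Write each $x\in\Delta_i$ as

$$x=q(x)+d(x)\,e,\qquad d(x)=\tfrac12\big(x(1)-x(2)\big).$$

Then $q(x)$ lies in the set of *tied* policies, $M_i=\{x\in\Delta_i:x(1)=x(2)\}$. Let $M_i'=(1-\varepsilon)M_i+\varepsilon u_i\subseteq M_i$, where $u_i$ is uniform. Replacing a policy of $M_i$ by its image in $M_i'$ changes any payoff by at most $\varepsilon$. We say that agent $i$ is *winning* at $\pi$ if

$$V_i(\pi_i,\pi_{-i})\ge\max_{\tilde\pi\in M_i}V_i(\tilde\pi,\pi_{-i})-5\varepsilon .$$

**Lemma 1** *There are $\rho\in(0,1]$ and profiles $w^0,\dots,w^J$ such that $w^0\in\prod_iM_i$, $w^J$ is an NE, $\|w^{j+1}-w^j\|<\rho/2$, and every agent is winning throughout each set $B_j=\{\pi:\|\pi-w^j\|<\rho\}$.*

**Proof :** For $\tau\in[0,1]$, let $G_\tau$ be the game in which each policy $x$ is executed as $q(x)+\tau d(x)e$. This map is linear, sends $\Delta_i$ into itself, and fixes $M_i$ pointwise. So $G_\tau$ is a matrix game, and its equilibria are the fixed points of Nash's (1951) map $F(\tau,\cdot)$, where $F$ is jointly continuous.

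We use the theorem of Browder (1960). If $X$ is a compact convex subset of a Euclidean space and $F:[0,1]\times X\to X$ is continuous, then $\{(\tau,x):F(\tau,x)=x\}$ has a connected subset that meets both $\{0\}\times X$ and $\{1\}\times X$.

The corresponding executed profiles form a connected set $\Gamma$. It contains a point of $\prod_iM_i$ and an NE of the original game. At each point of $\Gamma$, no agent gains by deviating to a tied policy. By uniform continuity, everyone is winning within some distance $\rho\le1$ of $\Gamma$. Finally, any two points of a connected set are joined by a finite chain in that set with steps shorter than $\rho/2$. ■

Set $w^{J+1}=w^J$, $K=48/(\beta\rho)^2$, $\lambda=\varepsilon\beta/K$, and

$$C=\Big\{\pi:\ \min_i d(\pi_i)>\tfrac\beta2\big(\|\pi-w^0\|-\tfrac\rho2\big)\Big\}.$$

The set $C$ is convex and contains $w^0$. It also contains every profile with $\min_id(\pi_i)>\beta/\sqrt2$.

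Every update has the form

$$\pi_i^{t+1}=\pi_i^t+\eta\,c\,(z-\pi_i^t), \tag{1}$$

with a target $z\in\Delta_i$ and a rate $c\in\{\lambda,1\}$. A *slow step* has $c=\lambda$. Write $x=\hat\pi_i^t$ and $v=v_i(\pi_{-i}^t)$. The *gradient step* has $c=1$ and $z=q'+d'e$, where

$$q'=\mathrm{Proj}_{M_i'}\big(q(x)+\beta v\big),\qquad d'=\mathrm{Proj}_{[0,\beta]}\big(d(x)+\lambda\big). \tag{2}$$

This $z$ is a policy because $q'(2)\ge\beta\ge d'$. Agent $i$ follows the first rule that applies.

1. If $t\ge1$ and $\pi_{-i}^t=\pi_{-i}^{t-1}$, check whether it is winning at $(x,\pi_{-i}^t)$. If so, take a slow step toward the lowest-numbered pure best response. If not, take the gradient step.
2. If $(x,\pi_{-i}^t)$ lies in some $B_j$, take a slow step toward $w_i^{j+1}$ for the largest such $j$.
3. If $(x,\pi_{-i}^t)\in C$, use $z=w_i^0$ and $c=1$.
4. Take the gradient step.

There is one proviso, which keeps the agents from mistaking each other for stationary opponents. If rule 2 or rule 4 gives $z=x$, the agent instead takes a slow step toward pure action 2, or toward pure action 1 if $x$ is pure action 2. For $4\eta\le\delta\le1$, GraTiA is a short-memory learner with $k=2$.

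## Analysis of GraTiA

For $\tilde\pi\in M_i'$, define

$$S(x)=\frac{|q(x)-\tilde\pi|^2+K\,d(x)^2}{2\beta}.$$

Note that $0\le S\le K/\beta$.

**Lemma 2** *If $\delta$ is small enough, depending only on the game and on $\varepsilon$, then for every $\tilde\pi\in M_i'$ and every round,*

$$S(\pi_i^{t+1})-S(\pi_i^t)\le\eta\big(\langle\pi_i^t-\tilde\pi,v\rangle+7\varepsilon\big).$$

*For a gradient step, $7\varepsilon$ can be replaced by $3\varepsilon$.*

**Proof :** Write $q=q(x)$ and $d=d(x)$. We first show that, at the reading $x$,

$$c\,\langle\nabla S(x),z-x\rangle\le\langle x-\tilde\pi,v\rangle+6\varepsilon, \tag{3}$$

with $2\varepsilon$ in place of $6\varepsilon$ for a gradient step.

**Case 1 : a gradient step.** The projections in (2) satisfy $\langle q'-\tilde\pi,q'-q\rangle\le\beta\langle q'-\tilde\pi,v\rangle$ and $d'(d'-d)\le\lambda d'\le\lambda$. So the left side of (3) is at most

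$$\langle q'-\tilde\pi,v\rangle+\frac{K\lambda}{\beta}-\frac{|q'-q|^2+K(d'-d)^2}{\beta}.$$

We have $K\lambda/\beta=\varepsilon$, $\langle q',v\rangle\le\langle z,v\rangle+\beta$, and $|z-x|^2=|q'-q|^2+2(d'-d)^2$. Since $K\ge2$, the expression is at most

$$\langle x-\tilde\pi,v\rangle+\varepsilon+\beta+\langle z-x,v\rangle-|z-x|^2/\beta .$$

The last two terms sum to at most $\beta|v|^2/4\le\varepsilon/4$, and $\beta\le\varepsilon/2$. This gives (3) with $2\varepsilon$.

**Case 2 : a slow step.** The agent is winning at $(x,\pi_{-i}^t)$. This holds by definition under rule 1 and by Lemma 1 under rule 2. If the proviso replaces a gradient step with $z=x$, then Case 1 gives $\langle x-\tilde\pi,v\rangle\ge-2\varepsilon$ for all $\tilde\pi\in M_i'$, so the agent is again winning. Hence the right side of (3) is at least $\varepsilon$. The left side is at most $\lambda(2+K/2)/\beta\le\varepsilon$.

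**Case 3 : rule 3.** The profile is in $C\setminus B_0$, so $d>\beta\rho/4$ and $Kd^2>3$. Since $d(w_i^0)=0$, the left side of (3) is at most $(2-Kd^2)/\beta\le-1$. The right side is at least $-1$.

Both sides of (3) are Lipschitz in $x$, uniformly in $c,z,v$ and $\tilde\pi$. Replacing $x$ by $\pi_i^t$ therefore costs $O(\delta)$. Since $S$ is quadratic, the update (1) changes it by $\eta c\langle\nabla S(\pi_i^t),z-\pi_i^t\rangle+O(\eta^2)$. As $\eta\le\delta$, the two errors total at most $\eta\varepsilon$ for small $\delta$. ■

From now on $\delta\le1$ is this small. We begin with rationality.

**Theorem 1** *GraTiA is rational from every initial policy.*

**Proof :** Against stationary opponents, rule 1 applies for all $t\ge1$. Let $\tilde\pi$ maximize $\langle\cdot,v\rangle$ over $M_i'$. While the agent is not winning, $\langle\pi_i^t-\tilde\pi,v\rangle<-4\varepsilon$. By Lemma 2, $S$ then falls by at least $\eta\varepsilon$ per round. As $S\ge0$, the agent is eventually winning. Steps toward a best response do not lower its payoff, so it keeps winning and converges to that response. ■

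The next theorem is the performance bound.

**Theorem 2** *For all initial policies, opponents, readings and $T$,*

$$\sum_{t<T}V_i(\pi_i^t,\pi_{-i}^t)\ge\max_{\pi_i\in M_i}\sum_{t<T}V_i(\pi_i,\pi_{-i}^t)-8\varepsilon T-\frac{K}{\beta\eta}. \tag{4}$$

*If the game is positive and $\varepsilon\le r/16$, then*

$$\sum_{t<T}V_i(\pi_i^t,\pi_{-i}^t)\ge\frac12\max_{\pi_i\in\Delta_i}\sum_{t<T}V_i(\pi_i,\pi_{-i}^t)-\frac{K}{\beta\eta}.$$

**Proof :** Summing Lemma 2 over the rounds and passing from $M_i'$ to $M_i$ gives (4). For any policy $\pi_i$, the vector $2q(\pi_i)-\pi_i$ is also a policy, namely $\pi_i$ with its first two entries exchanged. It earns at least $r$. So in each round the tied policy $q(\pi_i)$ earns at least half of what $\pi_i$ earns, plus $r/2\ge8\varepsilon$. ■

It remains to establish convergence.

**Theorem 3** *If all agents follow GraTiA with exact readings, then their policies converge to the NE $w^J$ from every initial profile.*

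**Proof :** Under rules 2 and 4, the proviso makes every agent move. Under rule 3 every agent moves because $d(\pi_i^t)>0=d(w_i^0)$. By induction, rule 1 never applies. All agents see the same profile and so follow the same rule.

Suppose that play enters some $B_j$, and take the largest $j$ for which it ever does. The set $B_j$ is a product of convex sets and contains $w^{j+1}$, so steps toward $w^{j+1}$ keep play in $B_j$. The proviso moves an agent from $w_i^{j+1}$ by less than $\rho/2$, so it also keeps play in $B_j$. It applies at most once to each agent, since the steps (1) never reach their target. Thus play converges to $w^{j+1}$. If $j<J$, it would enter $B_{j+1}$. Hence $j=J$ and the limit is $w^J$.

Now suppose that play never enters any $B_j$. If it enters $C$, it stays there by convexity and converges to $w^0$, so it enters $B_0$ after all. Otherwise rule 4 always applies. By (1) and (2), an imbalance $d(\pi_i^t)\ne\beta$ then converges monotonically to $\beta$ without reaching it. The proviso can apply only when $d(\pi_i^t)=\beta$, and it lowers $d$, so it applies at most once to each agent. Hence every $d(\pi_i^t)$ tends to $\beta$ and play enters $C$, a contradiction. ■

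This proves part (a). The factor of two pays for storing one number inside the policy, as the following corollary makes precise.

**Corollary 1** *In every positive game and for every $\alpha<1$, learners that keep one additional real number can be rational, convergent and $\alpha$-competitive, from every initial state.*

**Proof :** Duplicate one action of each agent, and run GraTiA with the two copies as the tied actions. The additional number is $d$. Now $M_i$ represents every policy of the original game, so (4) with $8\varepsilon\le(1-\alpha)r$ gives the performance bound. Theorems 1 and 3 give the rest. ■

## Analysis of Arbitrary Learners

In this section every agent has two actions. Fix $\kappa,\gamma\in(0,\frac14]$. We say that $\pi_{-i}$ *favors* an action of agent $i$ if that action earns at least $1-\gamma$ and the other earns at most $\gamma$.

The first lemma says that a competitive learner cannot retreat from a favored action much past the midpoint. If it did so once, its opponents could make it do so forever.

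**Lemma 3** *Let a short-memory learner be $\alpha$-competitive, where $\frac12+\kappa+\gamma<\alpha(1-\gamma)$. Consider any play with exact readings in which one action is favored in rounds $t_0,\dots,t_1-1$. If $p^t$ is the learner's probability of that action, then*

$$p^{t_1}\ge\min\big(p^{t_0},\tfrac12+\kappa\big)-\delta. \tag{5}$$

**Proof :** Let $\bar p=\min(p^{t_0},\frac12+\kappa)$, and suppose that $p^{t_1}<\bar p-\delta$. Let $\tau-1$ be the last round in $[t_0,t_1]$ with $p^{\tau-1}\ge\bar p$. Then

$$\bar p-(\ell+1)\eta\le p^{\tau+\ell}<\bar p\qquad(0\le\ell\le t_1-\tau). \tag{6}$$

We build a second play. It copies the first through round $t_1-1$. After that, let $y$ be the learner's current probability of the favored action.

- In a round with $y<\bar p-\delta$, the opponents play $\pi_{-i}^{t_0}$ and the reading is exact.
- In each maximal block of rounds with $y\ge\bar p-\delta$, the opponents' policies and the readings replay the recorded observations $o^\tau,o^{\tau+1},\dots$.

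Let $y_0,y_1,\dots$ be the learner's probabilities during such a block. We claim that $y_\ell\le p^{\tau+\ell}$ and $\tau+\ell<t_1$ throughout the block, and argue by induction on $\ell$.

For $\ell<k$, use the fact that the round before the block had $y<\bar p-\delta$. Together with $2k\eta\le\delta$ and (6), this gives

$$y_\ell<\bar p-\delta+(\ell+1)\eta\le\bar p-(\ell+1)\eta\le p^{\tau+\ell}.$$

For $\ell\ge k$, the step that produces $y_\ell$ is selected from the same $k$ observations as the step that produced $p^{\tau+\ell}$. So both use the same $g$. Since $g$ is 1-Lipschitz, the map $p\mapsto p+g(p)$ is nondecreasing, and the inequality carries over from $\ell-1$. In both cases $p^{\tau+\ell}\ge y_\ell\ge\bar p-\delta>p^{t_1}$, so $\tau+\ell\ne t_1$. This proves the claim.

During a block we therefore have $\bar p-\delta\le y_\ell\le p^{\tau+\ell}<\bar p$. So the readings are admissible and the recording never runs out. From round $t_1$ on, the same action is always favored and $y<\bar p$. The learner earns at most $\frac12+\kappa+\gamma$ per round, while that action earns at least $1-\gamma$. This contradicts $\alpha$-competitiveness. ■

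Inequality (5) leaves much freedom. An agent may stand still indefinitely, and may drift from a pure best response back to probability $\frac12+\kappa$. The next lemma shows that even so, no amount of coordination reaches equilibrium.

**Lemma 4** *Let $\omega=\kappa/9$. There is a positive game with $O((\kappa\gamma)^{-2})$ agents that has the following property. Take any sequence of profiles that starts at the uniform profile and changes each probability by at most $\omega$ per round. Suppose that every agent satisfies (5), with $\delta=\omega$, whenever one of its actions is favored in rounds $t_0,\dots,t_1-1$. Then every profile in the sequence has Nash gap at least $\omega/4$.*

**Proof :** *The game.* There are two teams, $P$ and $Q$, of $N$ agents each. The actions are 0 and 1. Define two continuous functions on $[0,1]$, linear on the intervals left unspecified:

- $h=0$ on $[0,\frac12-\frac{2\kappa}3]$, and $h=1$ on $[\frac12-\frac\kappa3,1]$;
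- $\chi=0$ on $[\omega,1-\omega]$, and $\chi=1$ within $\omega/2$ of either endpoint.

Note that $\chi(a)>0$ implies $h(a)\in\{0,1\}$. Put

$$f_P(a,b)=(1-\chi(b))\,h(a)+\chi(b)\,h(b),$$
$$f_Q(a,b)=(1-\chi(a))\,h(b)+\chi(a)\,(1-h(a)).$$

A team is thus paid to keep to its current side until the other team is nearly unanimous. Then $P$ is paid to copy $Q$, and $Q$ is paid to oppose $P$.

To define payoffs, evaluate a team's function $f$ at the realized fractions of $P$ and of $Q$ that play 1. A member of that team scores $f$ for action 1 and $1-f$ for action 0. Its payoff is $\gamma/4+(1-\gamma/2)\cdot\text{score}$.

In a mixed profile, let $p_i$ be agent $i$'s probability of action 1, and let $a$ and $b$ be the averages of $p_i$ over $P$ and $Q$. Given any one agent's action, the realized fractions are within $O(N^{-1/2})$ of $a$ and $b$ in expectation. Both functions $f$ are $O(1/\kappa)$-Lipschitz. So for a suitable $N=O((\kappa\gamma)^{-2})$, the two actions earn within $\gamma$ of $f(a,b)$ and $1-f(a,b)$. In particular,

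$$\text{if a team has } f(a,b)=j\in\{0,1\}\text{, then action } j \text{ is favored for all its members.} \tag{7}$$

*An invariant.* For each team, define

$$H=\frac1N\sum_i\big(\tfrac12-p_i\big)_+,\qquad L=\frac1N\sum_i\big(\tfrac12+\kappa-(1-p_i)\big)_+,$$

with sums over its members. Let $D$ be the least of the four numbers $H_P,L_P,H_Q,L_Q$. For team $P$, and likewise for $Q$, we have

$$\tfrac12-a\le H_P\le1-a,\qquad a-\tfrac12+\kappa\le L_P\le a.$$

Hence $H_P\le3\omega$ implies $h(a)=1$, and $L_P\le3\omega$ implies $h(a)=0$. Also, $D>\omega$ implies $\chi(a)=\chi(b)=0$.

We claim that $D^t\le3\omega$ for all $t$. Initially $D^0=0$. Consider a maximal stretch of rounds with $D>\omega$, beginning at $t_0$. Then $D^{t_0}\le2\omega$, and throughout the stretch $f_P=h(a)$ and $f_Q=h(b)$.

Suppose that $D^{t_0}=H_P^{t_0}$. We show by induction that $H_P^t\le3\omega$ throughout the stretch. If this holds in rounds $t_0,\dots,t-1$, then by (7) action 1 is favored for all of $P$ in those rounds. Applying (5) to each member gives $H_P^t\le H_P^{t_0}+\omega\le3\omega$. The cases of $L_P$, $H_Q$ and $L_Q$ are the same, with action 0 in place of action 1 for $L$. This proves the claim.

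Call a team *decided* if $h$ of its average is 0 or 1. By the claim, some team is decided in every round.

*No approximate equilibrium has a decided team.* Suppose that the Nash gap is below $\omega/4$. By (7), every member of a team with $f=j\in\{0,1\}$ puts probability less than $(\omega/4)/(1-2\gamma)\le\omega/2$ on the other action. So

$$f=j\in\{0,1\}\ \text{ implies }\ \chi=1\text{ and }h=j\text{ at that team's average.} \tag{8}$$

Suppose that exactly one team is decided. The other has $\chi=0$, so the decided team has $f\in\{0,1\}$, and hence $\chi=1$ by (8). Then the other team has $f\in\{0,1\}$ and is decided by (8), a contradiction.

Suppose that both are decided. If $h(a)=h(b)$, then $f_P=h(a)$. So $\chi(a)=1$ and $f_Q=1-h(a)$, and (8) gives $h(b)\ne h(a)$. If $h(a)\ne h(b)$, then $f_Q=h(b)$. So $\chi(b)=1$ and $f_P=h(b)$, and (8) gives $h(a)=h(b)$. Both cases are contradictory. ■

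The two lemmas give part (b) of the Main Theorem.

**Theorem 4** *Let $\frac12<\alpha\le1$. There is a positive two-action game with $O((2\alpha-1)^{-4})$ agents in which all $\alpha$-competitive short-memory learners with $\delta\le(2\alpha-1)/36$ have Nash gap at least $(2\alpha-1)/144$ in every round of self-play. The learners may differ from each other and need not be rational.*

**Proof :** Take $\kappa=(2\alpha-1)/4$ and $\gamma=\kappa/3$. Then $\alpha(1-\gamma)\ge\frac12+2\kappa-\gamma>\frac12+\kappa+\gamma$, and $\eta\le\delta\le\omega$. By Lemma 3, self-play satisfies the hypotheses of Lemma 4. ■

Lemma 4 assumes nothing about memory. It therefore settles the question left open by Banerjee & Peng (2004), for every schedule of learning rates.

**Corollary 2** *For each $\sigma<1$ there is a positive game in which ReDVaLeR, started from uniform policies with step size $\eta\le1/18$, has Nash gap at least $1/144$ in every round. This holds however the learning rates are chosen from $[1-\sigma,1+\sigma]$, even with full knowledge of the game and the history.*

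**Proof :** Take $\kappa=\frac14$ and $\gamma=(1-\sigma)/4$. With two actions, ReDVaLeR changes the probability $p$ of action $j$ by $\eta p(1-p)[l(j)v(j)-l(j')v(j')]$, where $j'$ is the other action and $l$ denotes the rates. This is at most $\eta/2\le\omega$ in absolute value. If $j$ is favored, the bracket is at least $1-\sigma-2\gamma>0$. So (5) holds and Lemma 4 applies. ■

The same conclusion holds in continuous time. The bracket has a uniform positive margin, so Lemma 4 applies to any trajectory sampled at short enough intervals.

Finally, a small game already defeats the WoLF principle. Call a sequence of profiles *improving* if no agent ever lowers the probability of an action that is currently strictly better than its other action. Gradient ascent and the replicator rule generate improving sequences whenever each agent uses a single nonnegative learning rate per round, however that rate is chosen.

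**Theorem 5** *There is a positive game with six agents and two actions each, a nonempty open set of initial profiles, and a constant $\zeta>0$ with the following property. Every improving sequence that starts in this set and changes each probability by at most $1/200$ per round has Nash gap at least $\zeta$ forever.*

**Proof :** Let the actions be $\pm1$, and let $x_i\in[-1,1]$ be agent $i$'s expected action. Split the agents into teams $P$ and $Q$ of three, with average expected actions $a$ and $b$. Let $m_i$ be the average of $x_j$ over $i$'s two teammates, and put

$$\psi(y_1,y_2,y_3)=\tfrac12\Big(y_1y_2y_3+\frac{y_1+y_2+y_3}3\Big).$$

Define $G_i=m_i+1.02\,\psi(x_Q)$ for $i\in P$, and $G_i=m_i-1.02\,\psi(x_P)$ for $i\in Q$. The payoffs $V_i=(3+x_iG_i)/6$ are multilinear and lie in $(0,1)$, so they define a positive game. The sign of $G_i$ gives the better action. The game is invariant under $(x_P,x_Q)\mapsto(x_Q,-x_P)$.

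We need two bounds on $\psi$. If some $y_j\le0$, then $\psi\le\frac13$, as one checks at the vertices of $[-1,0]\times[-1,1]^2$. If all $y_j$ are positive with average $\bar y$, then $\psi\le(\bar y^3+\bar y)/2$. Since $\psi$ is odd, $|b|\le0.8$ implies $|\psi(x_Q)|\le0.656$.

Let $\mu=\max(|a|,|b|)$, and start with $\mu>0.8$. At the first round of any maximal stretch with $\mu<0.8$, we have $\mu\ge0.79$. By symmetry, suppose that $a\ge0.79$. For each $i\in P$,

$$G_i\ge\tfrac12(3\cdot0.79-1)-1.02\cdot0.656>0.$$

By induction, $a$ does not decrease during the stretch. Thus $\mu\ge0.79$ forever.

By compactness, it remains to show that no NE has $\mu\ge0.79$. By symmetry, consider an NE with $a\ge0.79$. All entries of $x_P$ are then positive, so $\psi(x_P)>0$.

If $x_Q$ had a nonnegative entry, then $\psi(x_Q)\ge-\frac13$, so $G_i>0$ on $P$ and $x_P=(1,1,1)$. That gives $G_i\le1-1.02<0$ on $Q$, which contradicts the nonnegative entry. So all entries of $x_Q$ are negative. Then $G_i<0$ on $Q$ and $x_Q=(-1,-1,-1)$. This gives $G_i<0$ on $P$, which contradicts $a\ge0.79$. ■

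## Summary

For learners that adjust a policy in small steps in response to recent play, convergence in all positive games is compatible with an $\alpha$-competitive guarantee exactly when $\alpha\le\frac12$. GraTiA attains one half and is also rational. Above one half, there are games in which such learners cannot even approach equilibrium. The requirement $\sigma=1$ in ReDVaLeR cannot be relaxed, and varying the learning rate of gradient ascent already fails with six agents. One additional real number of memory restores every ratio below one.

The games that force the ratio down to one half use many agents with two actions each. We have not determined the best ratio for a fixed number of agents, in particular for two, or for games in which every agent has many actions.
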